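\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Scheduling and redistributing identical tasks on heterogeneous one-port trees:\\
a constant-factor approximation and an inverse-Ackermann gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Identical independent tasks are initially spread over the $m$ processors of a tree with arbitrary link and processor speeds. They may be redistributed under the bidirectional one-port model, by uninterruptible store-and-forward transfers. We show that, for every fixed $\varepsilon>0$, the minimum makespan can be approximated within a factor $35+\varepsilon$, in time polynomial in the size of the platform and the number of tasks. The factor depends neither on the speeds nor on the shape of the tree.

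We also determine how far the optimum can be from the two classical lower bounds, congestion and dilation. The worst-case ratio is $\Theta(\alpha(m))$, where $\alpha$ is the inverse Ackermann function. This ratio is already reached with a single master, on trees of maximum degree three.
\end{abstract}

\noindent\textbf{Key-words:} master-slave tasking, heterogeneous trees, data redistribution, one-port model, approximation algorithms, inverse Ackermann function.

\section{Introduction}

This paper deals with load balancing on heterogeneous tree platforms. Each processor starts with some number of identical tasks. It can compute them or forward them to its neighbors, but it sends only one task at a time and receives only one task at a time. The goal is to finish all the tasks as early as possible.

Marchal, Rehn, Robert, and Vivien~\cite{MRRV} introduced this problem on stars. They solved it for homogeneous links, proved it strongly NP-complete in general, and proposed heuristics. They asked for approximation algorithms, while warning that guarantees for heterogeneous platforms tend to depend on the spread of the platform parameters. They also suggested moving to richer interconnection networks. We answer their question on all trees, with a ratio that does not depend on any parameter.

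A natural approach has two steps. First decide where each task is computed, so that no port or processor is busy for more than some time $C$ (the \emph{congestion}) and no task travels for more than some time $D$ (the \emph{dilation}). Then organize the transfers in time $O(C+D)$. The second step is easy on stars, and it is possible on every network with homogeneous links~\cite{LMR}. On heterogeneous trees it turns out to be impossible, although by a very small margin. Our results are the following.

\begin{itemize}
\item There are trees with $m$ processors and a single master on which $C$ and $D$ can be made constant, while every schedule has length $\Omega(\alpha(m))$, wherever it computes the tasks (Theorem~\ref{th:lower}).
\item On every tree, and for all initial loads, time $O(\alpha(m)\,C+D)$ is enough (Theorem~\ref{th:upper}).
\item For every fixed $\varepsilon>0$, the optimal makespan on trees can be approximated within $35+\varepsilon$ (Theorem~\ref{th:approx}). The same holds for pure redistribution, where the final loads are prescribed and computations are neglected.
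\end{itemize}

The first two results have a sharper form, in terms of the two-parameter inverse Ackermann function, which is tight for every ratio between the congestion and the largest link cost. By the first result, the third cannot be proved by comparison with congestion and dilation alone. We use the construction behind the second result to handle almost all the traffic. What remains is so sparse that a dynamic program can schedule it explicitly. As in~\cite{MRRV}, the running time is polynomial in the number of tasks, not in its logarithm.

Section~\ref{sec:related} reviews related work. Section~\ref{sec:gap} sets up the model and proves the two inverse-Ackermann bounds. Section~\ref{sec:approx} presents the approximation algorithm, and Section~\ref{sec:conclusion} lists some open questions.

\section{Related work}
\label{sec:related}

Three lines of research are relevant here.

In \textsc{master-slave tasking} all tasks start on one processor. The makespan can then be minimized in polynomial time on stars~\cite{BLR}, and on chains and spiders~\cite{Dutot03}. Dutot~\cite{Dutot05} showed that the problem is NP-hard on trees. The optimal steady-state throughput is given by a linear program on general graphs, and by a closed formula on trees~\cite{Banino}. Fluid relaxations of this kind yield schedules that are asymptotically optimal when the platform is fixed and the number of tasks grows~\cite{BG}, with an additive error that depends on the platform. We know of no earlier constant ratio for heterogeneous one-port trees, even with a single master.

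In \textsc{packet routing}, Leighton, Maggs, and Rao~\cite{LMR} proved that time $O(C+D)$ suffices with unit link costs. Srinivasan and Teo~\cite{ST} derived a constant-factor approximation when the paths must also be chosen. Peis and Wiese~\cite{PW} treat links with arbitrary bandwidths and transit times. In these models each link is a separate resource, whereas a port is shared by transfers of different lengths. Our setting is therefore closer to acyclic job shops, for which Feige and Scheideler~\cite{FS} showed that the optimum can exceed $C+D$ by a nearly logarithmic factor (see also~\cite{MS}). We borrow their observation that long operations obstruct jobs working on a finer time scale. Their instances are not trees, and their jobs have prescribed routes.

\textsc{Inverse-Ackermann bounds} are classical for set union~\cite{Tarjan} and for range queries~\cite{Yao,AS}. The recursion of Section~\ref{sec:scatter} follows the pattern of the range-query structures, applied to the ranks of a heavy-path decomposition. Its division into batches uses the sorted rounding idea of Shmoys and Tardos~\cite{ShT}. Lemma~\ref{lem:plateau} is an iterated pigeonhole argument of the kind used for strong regularity lemmas~\cite{AFKS}.

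\section{Congestion and dilation on heterogeneous trees}
\label{sec:gap}

\subsection{Framework}

The platform is a tree with $m\ge2$ processors. Processor $v$ initially holds $L_v$ tasks, and $n=\sum_v L_v$. It computes one task in time $w_v\in(0,\infty]$, where $w_v=\infty$ means that it only communicates. At least one $w_v$ is finite. Sending a task over link $e$, in either direction, takes time $c_e>0$, the \emph{cost} of $e$.

We use the bidirectional one-port model of~\cite{MRRV,Dutot05}. At any time a processor can be sending one task, receiving one task, and computing one task. Transfers cannot be interrupted, a task must be fully received before it is forwarded or computed, and storage is unlimited. The minimum makespan is denoted by $\OPT$. If a task visits a processor twice, its transfers between the two visits can be deleted. So we assume that every task follows a simple path, its \emph{route}.

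\begin{definition}
An \emph{allocation} assigns each task to the processor that will compute it, and thereby fixes its route. Its \emph{congestion} $C$ is the largest total time that a processor spends on any one of the three activities of sending, receiving, and computing. Its \emph{dilation} $D$ is the largest total cost of a route.
\end{definition}

Let $B$ be the minimum of $\max(C,D)$ over all allocations. Clearly $B\le\OPT$.

For integers $x\ge2$, let $A_0(x)=2x$, and let $A_{k+1}(x)$ be the result of applying $A_k$ to $x$ a total of $x$ times. Thus $A_1(x)=x2^x$. The value $A_k(x)$ is strictly increasing in $k$ and in $x$, and
\begin{equation}\label{eq:ack}
A_{k+1}(x)\ge A_k(A_k(x)).
\end{equation}
We set $\alpha(m,x)=\min\{k\ge1: A_k(x)\ge m\}$ and $\alpha(m)=\alpha(m,2)$. Logarithms are in base~2. In a rooted tree, $d(v)$ is the total cost of the path from the root to $v$.

\subsection{A lower bound with a single master}

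\begin{theorem}\label{th:lower}
For all integers $m,x\ge2$ there is a tree with at most $m$ processors, maximum degree at most three, largest link cost $1$, and all tasks on one processor, such that some allocation has $x\le C\le x+1$ and $D\le3$, while
\[
\OPT\ge \frac{\alpha(m,x)\,x}{36}.
\]
\end{theorem}

The obstruction is easy to describe. Suppose that a processor $u$ feeds a slow link, and that tasks bound for a much faster link must pass through $u$. These tasks can leave $u$ only between two slow transfers. Unless they wait afterwards, the two links are active at essentially disjoint times, even though they share no port. With $k$ widely separated speeds, either the schedule is about $k$ times too long or some tasks wait a little. We nest this construction until the waiting times add up.

\begin{definition}[Combs]
A \emph{comb of order $i$} has $2^i$ workers and is entered through a link of cost $2^{-i}$, its \emph{stem}. For $i=0$ the stem leads to a single worker. For $i\ge1$ we take combs $H_1,\dots,H_r$ of smaller orders, called the \emph{teeth}, with $2^i$ workers in total. The stem leads to the first processor of a path $u_1,\dots,u_r$, the \emph{spine}, and the stem of $H_p$ leaves $u_p$.
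\end{definition}

There are finitely many combs of each order. By induction, a comb of order $i$ has at most $3\cdot2^i-2$ processors. The spine links will have a negligible cost.

Fix integers $k\ge16$ and $x\ge2$, and put $T=kx/16$. A \emph{run} on a comb $H$ is a finite set of tasks, each with a destination worker and with a \emph{date} in $[0,T]$ on every link from the stem of $H$ to that worker, such that:
\begin{enumerate}
\item[(R1)] the dates of a task do not decrease along its route;
\item[(R2)] on every stem, of cost $c$ say, the intervals $[\tau,\tau+c)$ that start at the dates of the tasks are disjoint and lie in $[0,T]$;
\item[(R3)] no date on a spine link leaving a processor $u$ is interior to an interval of the stem leaving $u$.
\end{enumerate}
The \emph{wait} of a task is its last date minus its first date. The \emph{value} of a run is the sum, over its tasks, of $1-\text{wait}/(2T)$. Each task contributes between $1/2$ and $1$.

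For $H$ of order $i$, let $\rho(H)$ be the supremum of the values of its runs, divided by $2^i$. By (R2), $0\le\rho(H)\le T$. Let $\varphi(i)$ be the minimum of $\rho(H)$ over the combs of order $i$.

The \emph{lag} of a task that enters the tooth $H_p$ is its date on the stem of $H_p$ minus its date on the stem of $H$. If $W_p$ is the total lag of these tasks, then
\begin{equation}\label{eq:value}
\text{value of the run}=\sum_{p}\Bigl(\text{value of the run induced on }H_p-\frac{W_p}{2T}\Bigr).
\end{equation}
Taking two identical teeth shows that $\varphi$ is non-increasing. We first find orders between which it is almost constant.

\begin{lemma}\label{lem:plateau}
For all integers $j\ge0$ and $i_0\ge3$ there are integers $i_1,\dots,i_j$ such that $2i_j\le A_{2j}(i_0)$ and, for $1\le t\le j$,
\[
i_t\ge i_{t-1}+3\qquad\text{and}\qquad \varphi(i_t)-\varphi(2i_j)\le T\,4^{-i_{t-1}}.
\]
\end{lemma}

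\begin{proof}
The case $j=0$ is trivial. For $j\ge1$ put $R=4^{i_0}$, $y_0=i_0+3$, and $y_{r+1}=A_{2j-2}(y_r)$. As $y_0\le R\le A_1(A_1(i_0))$ and $i_0\ge3$, we have
\[
y_R\le A_{2j-1}(R)\le A_{2j-1}\bigl(A_{2j-1}(A_{2j-1}(i_0))\bigr)\le A_{2j}(i_0).
\]
Since $\varphi$ takes its values in $[0,T]$, some $r<R$ satisfies $\varphi(y_r)-\varphi(y_{r+1})\le T/R$. Take $i_1=y_r$, and obtain $i_2,\dots,i_j$ from the induction hypothesis applied to $j-1$ and $i_1$. Then $2i_j\le y_{r+1}\le y_R$, which also gives the inequality for $t=1$.
\end{proof}

\begin{lemma}\label{lem:comb}
Some $i\le A_{2k}(k+x)$ satisfies $\varphi(i)<x/2$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:plateau} with $j=k$ and $i_0=k+x$. Write $s_t=2^{i_t}$ and $\theta=x/4=4T/k$. Note that $s_t\ge8s_{t-1}$ and $s_0\ge4k^2x=64kT$. We assume that $\varphi(2i_k)\ge2\theta$ and derive a contradiction.

\paragraph{Construction.}
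For $1\le t\le k$, choose a comb of order $i_t$ that attains $\varphi(i_t)$, and call its copies teeth of \emph{type} $t$. Set
\[
N_t=s_{t-1}s_k\quad(t<k),\qquad N_k=2s_{k-1}s_k-\sum_{t<k}N_t .
\]
Every $N_t$ is a multiple of $s_t$ and satisfies $s_{t-1}s_k\le N_t\le2s_{t-1}s_k$. Let $H$ have $N_t/s_t$ teeth of type $t$, with the types in increasing order along the spine. It has $N=2s_{k-1}s_k$ workers. Its order is at most $2i_k$, so $\rho(H)\ge\varphi(2i_k)$.

Consider any run on $H$. Call a tooth of type $t$ \emph{efficient} if more than $\theta s_t$ tasks enter it and their total lag is at most $\theta s_t/(16s_{t-1})$.

\paragraph{Some type has no efficient tooth.}
Otherwise, select one efficient tooth of each type. In the selected tooth of type $t$, more than $\theta s_t/2$ tasks have lag at most $1/(8s_{t-1})$. Call these tasks \emph{prompt}. A prompt task occupies an interval of length $1/s_t$ on the stem of its tooth. Call the open middle half of that interval its \emph{core}.

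Cores of the same type are disjoint by (R2). Now let $J$ be the interval of a prompt task of type $t'$, and let $q$ be a prompt task of type $t>t'$. Task $q$ crosses the spine link that leaves the processor carrying the selected tooth of type $t'$. By (R3), its date $\tau$ on that link is not interior to $J$. By (R1), every point of the interval of $q$ is within
\[
\frac1{8s_{t-1}}+\frac1{s_t}\le\frac1{4s_{t-1}}\le\frac{|J|}4
\]
of $\tau$. So the interval of $q$ misses the open middle half of $J$.

All cores are therefore disjoint. Their total length exceeds $k\theta/4=T$, although they lie in $[0,T]$. This proves the claim.

\paragraph{Value of the run.}
Let $t$ be a type with no efficient tooth. Each tooth of this type contributes to~\eqref{eq:value} at most
\[
s_t\max\Bigl(\theta,\ \varphi(i_t)-\frac{\theta}{32Ts_{t-1}}\Bigr)
= s_t\Bigl(\varphi(i_t)-\frac1{8ks_{t-1}}\Bigr),
\]
where we used $\varphi(i_t)\ge2\theta$ and $\theta\ge1/2$. A tooth of any other type $u$ contributes at most $s_u\varphi(i_u)$. Hence the value of the run is at most
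\begin{align*}
\sum_{u=1}^kN_u\varphi(i_u)-\frac{N_t}{8ks_{t-1}}
&\le N\varphi(2i_k)+\sum_{u=1}^k 2s_{u-1}s_k\frac{T}{s_{u-1}^2}-\frac{s_k}{8k}\\
&\le N\varphi(2i_k)+\frac{4Ts_k}{s_0}-\frac{s_k}{8k}
\ \le\ N\varphi(2i_k)-\frac{s_k}{16k}.
\end{align*}
This holds for every run, so $\rho(H)<\varphi(2i_k)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $k=\lfloor(\alpha(m,x)-3)/2\rfloor$. If $k<16$, then $\alpha(m,x)\le34$. In that case it suffices to take a master that holds $x$ tasks and does not compute, joined by a link of cost $1$ to a worker with $w=1$.

Otherwise, Lemma~\ref{lem:comb} gives a comb $H$ of order $i\le A_{2k}(k+x)$ with $\rho(H)<x/2$. Attach its stem to a master that holds $x2^i$ tasks. Workers have $w=1$, and the other processors do not compute. Since $k+x\le A_{2k}(x)$, inequality~\eqref{eq:ack} bounds the number of processors by
\[
3\cdot2^i\le A_1\bigl(A_{2k}(A_{2k}(x))\bigr)\le A_{2k+2}(x)<m .
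\]
If each worker is allocated $x$ tasks, every stem is busy for exactly $x$ time units. The stems on a route have total cost less than $2$. So $x\le C\le x+1$ and $D\le3$ once the cost of the spine links is small enough.

Suppose that some schedule has makespan at most $T$. Root the tree at the master, and give a transfer that leaves $v$ at time $t$ the date $t-d(v)$. These dates are non-negative and satisfy (R1), because a task must arrive before it leaves. They satisfy (R2) and (R3) by the one-port constraint. We obtain a run with $x2^i$ tasks, hence of value at least $x2^i/2$, which contradicts $\rho(H)<x/2$. Thus $\OPT>kx/16$, and we conclude with $\alpha(m,x)\le2k+4\le9k/4$.
\end{proof}

\subsection{An algorithm for a single source}
\label{sec:scatter}

\subsubsection{Moves and timetables}

Root the tree. A \emph{downward move} takes each task from its current position to a descendant of that position, or leaves it in place. Since tasks are identical, a move is described by the number $b_v$ of tasks that each processor $v$ holds at the start and the number $n_e$ of tasks that cross each link $e$. Its \emph{congestion} is the maximum, over all $v$, of $\sum n_ec_e$ taken over the links from $v$ to its children.

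As in the lower bound, it helps to subtract travel times from the clock.

\begin{definition}
A \emph{timetable} for a downward move gives each link $e$ a list of $n_e$ non-negative dates such that, for every processor $v$:
\begin{enumerate}
\item[(T1)] the intervals $[\tau,\tau+c_e)$, for the dates $\tau$ of the links $e$ leaving $v$, are disjoint;
\item[(T2)] for $j>b_v$, the $j$-th departure from $v$ is dated no earlier than the $(j-b_v)$-th date of the link entering $v$.
\end{enumerate}
Its \emph{span} is the largest right endpoint of these intervals.
\end{definition}

Condition (T2) says that no stock becomes negative if tasks are deemed to arrive at the moment they are sent. Timetables of successive moves can therefore be concatenated, and their spans add up.

\begin{lemma}\label{lem:basic}
Consider a downward move of congestion at most $C$.
\begin{enumerate}
\item[(a)] If each task crosses at most one link (we call such a move a \emph{hop}), there is a timetable of span at most $C$, and a schedule of length at most $C$.
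\item[(b)] If each processor sends over at most one link, there is a timetable of span at most $C$.
\item[(c)] Suppose that the links used lie in processor-disjoint subtrees, in which every downward path costs at most $h$. Then a timetable of span $S$ yields a schedule of length at most $S+h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each processor sends its tasks back to back, starting at time $0$.

(b) Give the $j$-th transfer on $e$ the date $C(j-1)/n_e$. Then (T1) holds because $c_e\le C/n_e$. Suppose that $v$ receives over $f$ and sends over $e$, so that $n_e\le n_f+b_v$. For $b_v<j\le n_e$,
\[
\frac{j-1-b_v}{n_f}\le\frac{j-1-b_v}{n_e-b_v}\le\frac{j-1}{n_e},
\]
which is (T2).

(c) In the subtree with top processor $r$, start a transfer that leaves $v$ with date $\tau$ at time $\tau+d(v)-d(r)$. The transfers leaving $v$ remain disjoint, and $v$ receives only from its parent. A transfer into $v$ with date $\tau$ ends at time $\tau+d(v)-d(r)$, so (T2) ensures that tasks are available when needed.
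\end{proof}

\subsubsection{The nested pipeline algorithm}

A \emph{scatter} is a downward move whose tasks all start on one processor, the source. Their routes form a tree. Let $\ell(v)$ be the number of leaves of this tree in the subtree of $v$, and call $\lfloor\log\ell(v)\rfloor$ the \emph{rank} of $v$. Ranks do not increase along a route, and a processor has at most one child of its own rank. Every leaf receives a task. So if the congestion is at most $C$, then
\begin{equation}\label{eq:rank}
\text{a link entering a processor of rank $a$ costs at most $C\,2^{-a}$.}
\end{equation}

\paragraph{Principle of the algorithm.}
We group the ranks into a few classes and pipeline batches of tasks through the classes. By~\eqref{eq:rank}, the links inside a class of high ranks are very cheap. Such a class can run a much finer pipeline of its own, and so it can contain many ranks. Each level of nesting adds about $C$ to the span.

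\begin{proposition}\label{prop:scatter}
Let $k\ge0$ and $z\ge10$ be integers. Suppose that a scatter has congestion at most $C$, uses only links of cost at most $C/z^3$, and has a source of rank less than $A_k(z)$. Then it has a timetable of span at most $(k+2)\exp(8/z)\,C$.
\end{proposition}

\begin{proof}
We use induction on $k$, for all $z$ and $C$ at once.

\paragraph{Batches.}
List the tasks in depth-first preorder of their destinations, visiting the children of each processor by non-increasing link cost. The tasks sent by a processor $v$ are then consecutive in the list, and their sending costs at $v$ are non-increasing. For $1\le\beta\le z^2$, batch $\beta$ consists of the tasks whose position is congruent to $\beta$ modulo $z^2$.

In a given batch, the first task sent by $v$ costs at most $C/z^3$. Each later one costs at most the average over the block of $z^2$ consecutive tasks that ends with it, and these blocks are disjoint. So every batch has congestion at most
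\[
C'=\frac{C}{z^2}\Bigl(1+\frac1z\Bigr).
\]

\paragraph{Classes.}
Each of the ranks $0,\dots,2z-1$ is a class by itself. If $k=0$, this covers all ranks. If $k\ge1$, put $a_0=2z$ and $a_{i+1}=A_{k-1}(a_i)$, and add the classes $[a_i,a_{i+1})$ for $0\le i<z$. All ranks are covered, since $a_z\ge A_k(z)$. There are at most $3z$ classes. Number them $1,2,\dots$ from the highest ranks to the lowest.

A \emph{component} is a maximal connected set of processors whose ranks lie in the same class. Every task that visits a component does so first at its top processor.

\paragraph{One batch in one component.}
Take the tasks of a batch that visit a component. Consider the scatter that brings each of them from the top processor to the last processor of its route in that component. We claim that it has a timetable of span at most
\[
S'=(k+1)\exp(4/z)\,C'.
\]
If the class is a single rank, the component is a downward path, and Lemma~\ref{lem:basic}(b) applies. Otherwise the class is $[a,A_{k-1}(a))$ for some $a\ge2z\ge20$. Then $2^a\ge a^5/4\ge z^2a^3$. By~\eqref{eq:rank}, each link of the component costs at most
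\[
C\,2^{-a}\le C'z^22^{-a}\le C'/a^3 .
\]
The tree of the new scatter has at most as many leaves as the original tree has below the top processor. So its source has rank less than $A_{k-1}(a)$. The induction hypothesis, with parameters $k-1$, $a$, and $C'$, proves the claim.

\paragraph{The pipeline.}
Divide the time axis into slots of length $S'+C'$. In slot $\beta+\gamma-1$, the processors of class $\gamma$ work on batch $\beta$. First every component performs the scatter just described. Then the tasks of the batch that must leave the component cross one more link, which is a hop of span at most $C'$.

Such a link leads to a class with a larger number, which treats batch $\beta$ in a later slot. Hence tasks are available when needed. Each processor sends for only one batch in each slot, so (T1) holds as well. There are at most $z^2+3z$ slots, and the span is at most
\[
(z^2+3z)(k+2)\exp(4/z)\frac{C}{z^2}\Bigl(1+\frac1z\Bigr)\le(k+2)\exp(8/z)\,C. \qedhere
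\]
\end{proof}

\paragraph{Complexity.}
There are at most $nm$ transfers, and each belongs to at most one scatter at each level of the recursion. Only non-empty classes need to be built. The two parts of a slot can be given the largest spans that actually occur, which keeps all dates rational. For fixed $k$, the timetable is thus computed in time polynomial in $n$, $z$, and the size of the platform.

\subsection{Scheduling with arbitrary initial loads}

With several sources, \eqref{eq:rank} fails, because the leaves below a link may be served by sources that are also below it. We recover it by exchanging the roles of identical tasks.

\begin{proposition}\label{prop:move}
Let $k\ge0$ and $z\ge10$ be integers with $\log m<A_k(z)$. A downward move of congestion at most $C$ that uses only links of cost at most $C/z^3$ has a timetable of span at most $\bigl(2+(k+2)\exp(8/z)\bigr)C$.
\end{proposition}

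\begin{proof}
We choose new routes from the root downwards, without changing the numbers $n_e$. Every task is \emph{young} at the start and may later become \emph{old}. At processor $v$, list the tasks that start at $v$ or arrive there, with the old ones first. Give the first $n_e$ tasks of the list to the first child link $e$, the next ones to the second child link, and so on. The remaining tasks stay at $v$.

A used link is \emph{mixed} if it receives both old and young tasks, and \emph{fresh} if it receives only young tasks. A task becomes old when it has crossed a fresh link. A route therefore has three parts, each possibly empty: mixed links crossed while young, one fresh link, and links crossed while old. These parts define three successive moves, each of congestion at most $C$.

At most one link leaving any processor is mixed, so Lemma~\ref{lem:basic}(b) applies to the first move. The second move is a hop. For the third, delete the fresh links from the tree. A task becomes old at the top processor of one of the resulting subtrees. It never leaves that subtree, since old tasks do not cross fresh links. So the third move is a union of processor-disjoint scatters, whose sources have rank at most $\log m$. We apply Proposition~\ref{prop:scatter} to all of them in parallel.
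\end{proof}

Two more observations turn such timetables into complete schedules.

\paragraph{Zones.}
Given $h>0$, call a link $uv$ a \emph{border} if $\lfloor d(u)/h\rfloor\ne\lfloor d(v)/h\rfloor$. Deleting the borders splits the tree into \emph{$h$-zones}. A downward path inside a zone costs less than $h$. A downward path of cost at most $h$ contains at most one border.

\paragraph{Reversal.}
Running a schedule of transfers backwards in time exchanges sending and receiving, and gives another valid schedule. So an \emph{upward move}, that is, the reverse of a downward move, takes the same time as that downward move.

\begin{theorem}\label{th:upper}
Consider a tree with $m$ processors, arbitrary initial loads, and an allocation of congestion $C$ and dilation $D$. Let $x\ge2$ be an integer such that every link used costs at most $2C/x$; the value $x=2$ always qualifies. Then there is a schedule of makespan
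\[
O\bigl(\alpha(m,x)\,C\bigr)+4D
\]
in which each processor computes as many tasks as the allocation gives it.
\end{theorem}

\begin{proof}
We may assume that $D>0$. Let $k=\alpha(m,x)$ and $z=\max(10,\lceil x^{1/3}\rceil)$. Then $z^3\le500x$, so every link used costs at most $1000\,C/z^3$. Also $x\le z^3\le A_1(z)\le A_k(z)$, so~\eqref{eq:ack} gives $m\le A_k(x)\le A_{k+1}(z)$. We apply Proposition~\ref{prop:move} with parameters $k+1$, $z$, and $1000\,C$. It shows that every downward move of congestion at most $C$ on these links has a timetable of span at most some $S=O(kC)$.

Every route consists of an ascent followed by a descent. The descents split into three successive moves: one inside the $D$-zones, a hop across borders, and a second one inside the zones. By Lemma~\ref{lem:basic}, they take time at most $2(S+D)+C$. By reversal, so do the ascents. We perform the ascents, then the descents, then the computations, in total time at most $4S+4D+3C$.
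\end{proof}

Theorem~\ref{th:lower} shows that the factor $\alpha(m,x)$ is tight up to an absolute constant, for all $m$ and $x$. The case $x=2$ gives the following.

\begin{corollary}
Over all instances on trees with at most $m$ processors, the supremum of $\OPT/B$ is $\Theta(\alpha(m))$.
\end{corollary}

\section{A constant-factor approximation algorithm}
\label{sec:approx}

\subsection{Framework and notations}

The platform parameters are now rational. After scaling, the link costs and the finite $w_v$ are integers. Then $\OPT$ is an integer, as one sees by starting every operation as early as possible.

Let $T$ be a target makespan, and let $z_0\ge10$ be an integer that will depend only on $\varepsilon$. We set
\[
z=\max(z_0,\lceil\log\log m\rceil),\qquad K=z^3,\qquad
T'=\Bigl(1+\frac1z\Bigr)T,\qquad g=\frac{T}{z(K^2+1)}.
\]
Root the tree arbitrarily and divide it into $T$-zones. A link is \emph{short} if it costs at most $T/K$, and \emph{long} otherwise. A downward move is \emph{light} if, for every processor $v$,
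\begin{equation}\label{eq:light}
\sum_{e\text{ leaving }v}n_e\Bigl\lceil\frac{zn\,c_e}{T}\Bigr\rceil\le(z+1)n .
\end{equation}
A light move has congestion at most $T'$. Conversely, a move of congestion at most $T$ is light, because a processor sends at most $n$ tasks.

\begin{definition}[Plans]
There are three kinds of \emph{downward stages}.
\begin{itemize}
\item A \emph{hop stage} is a light hop.
\item A \emph{bulk stage} is a light move that uses only short links, none of them a border.
\item A \emph{sparse stage} is a move given together with a schedule in $[0,T']$. Each processor $v$ sends at most $K$ tasks, and starts these transfers at times in $d(v)+g\mathbb Z$.
\end{itemize}
An \emph{upward stage} is the reverse of a downward stage. A \emph{$T$-plan} starts from the initial loads and consists of seven upward stages followed by seven downward stages. The kinds of the downward stages are
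\[
\text{bulk, hop, sparse, hop, bulk, hop, sparse,}
\]
and the upward stages have these kinds in the opposite order. At the end, each processor $v$ must hold at most $T/w_v$ tasks.
\end{definition}

\subsection{The plan-based binary search algorithm}

\paragraph{Principle of the algorithm.}
Until a descending task meets a long link, it belongs to traffic that Proposition~\ref{prop:move} handles with a constant loss. For such traffic, a plan only records how many tasks cross each link. Beyond a long link there are fewer than $K$ such tasks on any processor, and a plan records their sending times. We search for a plan by dynamic programming, and for $T$ by binary search.

\begin{lemma}\label{lem:exists}
If $\OPT\le T$, there is a $T$-plan.
\end{lemma}

\begin{proof}
Take a schedule of makespan at most $T$. Its final loads meet the requirement of a plan. We split the descents of its routes into seven downward stages. The same construction, applied to the schedule reversed in time, splits the ascents into seven upward stages.

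A descent consists of a piece inside one zone, possibly followed by a border and a piece inside a second zone. Cut each piece into three parts: the short links before its first long link, that long link, and the rest, which we call the \emph{tail}. A piece with no long link has only the first part. Together with the border this gives seven parts, each possibly empty, and hence seven successive moves of congestion at most $T$. Five of them are clearly bulk or hop stages. It remains to turn each of the two moves made of tails into a sparse stage. Fix one of them.

\paragraph{The move is sparse.}
Keep only its transfers, at their original times. Let $n_e$ be their number on link $e$, let $r_v$ be the number that leave $v$, and let $b_v\le r_v$ now be the number of non-empty tails that start at $v$. A task whose tail leaves $v$ has crossed a long link above $v$ in the zone of $v$. It has therefore crossed the nearest such link. That link carries fewer than $K$ tasks in time $T$, so $r_v<K$.

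For the top processor $v$ of a zone we have $r_v=0$, and we set $p(v)=0$. For a processor $v$ whose parent $u$ is in the same zone, we set
\[
p(v)=p(u)+r_u-n_{uv}\ \ge0.
\]
Since $r_v\le n_{uv}+b_v$, we get $p(v)+r_v\le p(u)+r_u+b_v$. Now $b_v<K$, and $b_v=0$ unless $uv$ is long. A downward path in a zone has fewer than $K$ long links. Hence $p(v)+r_v\le K^2$ for all $v$.

\paragraph{Rounding the times.}
If the $j$-th transfer leaving $v$ starts at time $t$, postpone it to
\[
t'=d(v)+g\Bigl(\Bigl\lceil\frac{t-d(v)}{g}\Bigr\rceil+p(v)+j\Bigr).
\]
The delay is at most $g(K^2+1)=T/z$, so all transfers end by time $T'$. The gap between two consecutive starting times at $v$ does not shrink: it loses less than $g$ through the ceiling and gains $g$ through $j$. So the one-port constraints still hold.

We finally check that tasks are available. Processor $v$ holds at least $b_v$ tasks when the stage begins. Let $j>b_v$, and let $t$ be the original starting time of the $j$-th transfer leaving $v$. The $(j-b_v)$-th transfer on the link $uv$ entering $v$ originally started at a time $t_0\le t-c_{uv}$. Thus $t_0-d(u)\le t-d(v)$. It is the $j_0$-th transfer leaving $u$, for some $j_0\le j+r_u-n_{uv}$. Thus $p(u)+j_0\le p(v)+j$. Together, these inequalities give $t_0'-d(u)\le t'-d(v)$, that is, $t_0'+c_{uv}\le t'$.
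\end{proof}

\begin{lemma}\label{lem:execute}
For fixed $z_0$, a $T$-plan can be turned into a schedule of makespan at most $(35+O(1/z))\,T$, in time polynomial in $n$ and the size of the platform.
\end{lemma}

\begin{proof}
We execute the stages one after the other, and then compute for at most $T$ time units. Each of the six hop stages and four sparse stages takes time at most $T'$.

A bulk stage has congestion at most $T'$ and uses links of cost at most $T'/z^3$. Moreover $\log m\le2^z<A_1(z)$. By Proposition~\ref{prop:move} with $k=1$, and by Lemma~\ref{lem:basic}(c), each of the four bulk stages takes time at most $(2+3\exp(8/z))T'+T$. The makespan is at most
\[
T+10\,T'+4\bigl((2+3\exp(8/z))T'+T\bigr)=(35+O(1/z))\,T .
\]
All these constructions take polynomial time.
\end{proof}

\begin{lemma}\label{lem:dp}
For fixed $z_0$, one can find a $T$-plan, or establish that there is none, in time polynomial in $n$, $\log T$, and the size of the platform.
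\end{lemma}

\begin{proof}
We describe a plan by one \emph{label} per link. The label gives the number of tasks that cross the link in each of the fourteen stages. For each of the four sparse stages, it also gives the starting times of these transfers. Upward stages are described in reversed time. A list of starting times has at most $K$ entries, chosen among $O(zK^2)$ values. So a link has $n^{O(1)}K^{O(K)}$ possible labels. We discard those that use a long link or a border in a bulk stage, or that place a transfer of a sparse stage outside $[0,T']$.

The labels of the links incident to $v$, together with $L_v$, determine the load of $v$ before and after each stage. A labeling describes a plan if and only if the following conditions hold at every processor $v$, where upward stages are read in reverse:
\begin{enumerate}
\item all these loads are non-negative, and the final load is at most $T/w_v$;
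\item inequality~\eqref{eq:light} holds in every hop stage and bulk stage;
\item in a hop stage, $v$ sends no more tasks than it holds at the start of the stage;
\item in a sparse stage, $v$ sends at most $K$ tasks, these transfers do not overlap, and $v$ holds a task whenever one of them starts.
\end{enumerate}

These conditions depend only on the label of the link to the parent of $v$ and on a \emph{summary} of the labels of its child links. The summary records the total number of transfers in each stage, and the left-hand side of~\eqref{eq:light} in each hop or bulk stage. For each sparse stage, it records the multiset of pairs $(\text{starting time},\lceil c_e/g\rceil)$. These pairs suffice to detect overlaps, because the starting times at $v$ differ by multiples of $g$.

We discard a summary if a stage has more than $n$ transfers, if~\eqref{eq:light} fails, or if a sparse stage has more than $K$ pairs. This leaves $n^{O(1)}K^{O(K)}$ summaries. The summary of a set of child links is obtained by adding the summaries of the individual links.

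We now work from the leaves to the root. For each link, we compute the labels that extend to a labeling of the subtree below it, with all conditions satisfied in that subtree. To do so at $v$, we take the child links one at a time and maintain the set of attainable summaries. We then test each attainable summary against each label of the parent link. At the root we test the summaries alone. Back-pointers recover a plan.

Since $K=O((\log\log m)^3)$ as $m$ grows, we have $K^{O(K)}=m^{o(1)}$, and the running time is polynomial.
\end{proof}

\begin{theorem}\label{th:approx}
For every fixed $\varepsilon>0$ there is a deterministic algorithm that, given a heterogeneous tree in the bidirectional one-port model and arbitrary initial loads of identical tasks, returns a schedule of makespan at most $(35+\varepsilon)\,\OPT$. Its running time is polynomial in the number of tasks and the size of the platform. The same holds when computations are neglected and the final load of every processor is prescribed.
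\end{theorem}

\begin{proof}
Choose $z_0$ so that the factor in Lemma~\ref{lem:execute} is at most $35+\varepsilon$. We maintain two integers $lo<hi$ such that $\OPT>lo$ and a $hi$-plan exists. We start with $lo=0$ and $hi=n(\sum_ec_e+\min_vw_v)$, which is at least $\OPT$.

At each step we apply Lemma~\ref{lem:dp} to $T=\lfloor(lo+hi)/2\rfloor$. If a plan is found, we set $hi=T$. Otherwise $\OPT>T$ by Lemma~\ref{lem:exists}, and we set $lo=T$. When $hi=lo+1$ we have $hi\le\OPT$, and Lemma~\ref{lem:execute} gives the schedule.

For pure redistribution, we may assume that the prescribed loads differ from the initial ones, so that $\OPT>0$. We require a plan to end with the prescribed loads, and we start with $hi=n\sum_ec_e$. The three lemmas then hold with the same proofs.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have studied the redistribution of identical tasks on heterogeneous one-port trees. The optimal makespan can be approximated within an absolute constant. Congestion and dilation, on the other hand, determine it only up to a factor $\Theta(\alpha(m))$. This factor is bounded for any realistic platform, but it rules out a constant guarantee based on these two bounds alone.

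Our algorithm is of theoretical interest only. Its running time has a large exponent and very large constants, and we have not optimized the ratio. We do not know whether trees admit a polynomial-time approximation scheme, or whether the running time can be made polynomial in the logarithm of the loads.

Finally, Proposition~\ref{prop:move} exchanges tasks that come from different sources. It therefore does not apply to distinct data items, each with its own source and destination. Our lower bound remains valid for such items, and it is open whether a matching upper bound holds.

\end{document}
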